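\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Wc}{\mathcal W}
\newcommand{\cv}{\le_{\rm c}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bmu}{\bm\mu}
\DeclareMathOperator{\dist}{dist}
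\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\title{\Large\bf The liquidity premium in price-impact\\ martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic temporary price impact raises the model-free superhedging price above the martingale optimal transport value. We study this liquidity premium for any number of assets and dates, and for arbitrary integrable single-asset marginals that increase in convex order. First, we attach an explicit one-dimensional quantization problem to each pair of consecutive call curves. The sum of their values bounds the premium of every Lipschitz claim. Forward-start calls with rounded strikes attain the bound, up to a term linear in the impact and constants that do not depend on the marginals. Second, under finite second moments, the at-the-money forward-start calls alone attain it up to a further squared logarithm. Finally, the largest premium over claims with Lipschitz constant one and rounded forward-start calls is at most linear in the impact if and only if any two consecutive marginals enclose, in convex order, a discrete law whose atoms have a square-integrable rank. This holds for lognormal marginals with strictly increasing variances. For other marginals, every exponent in $[1/3,1)$ occurs.
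\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) \cite{BHP13,GHLT14} turns vanilla option prices into bounds for exotic claims. Suppose that calls determine the law $\mu_i^a$ of the price $X_i^a$ of asset $a=1,\ldots,d$ at date $i=0,\ldots,N$. When the assets trade without friction, the superhedging price of a claim $\Phi$ is
\[
 m(\Phi)=\max_{\Q\in\Mc(\bmu)}\E_\Q[\Phi],
\]
where $\Mc(\bmu)$ is the set of martingale laws with these marginals.

Bayraktar, Deng, Huang and Norgilas \cite{BDHN} charge $\kappa_i^aq^2/2$ for an order of $q$ shares and call the resulting problem price-impact MOT. They prove a duality for the superhedging price $P_\kappa(\Phi)$ and show that $P_{\varepsilon\kappa}(\Phi)$ decreases to $m(\Phi)$ as $\varepsilon\downarrow0$. Since $P_{\varepsilon\kappa}(\Phi)$ is also the unit price of $\varepsilon$ claims, the \emph{liquidity premium}
\[
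 R_{\varepsilon\kappa}(\Phi):=P_{\varepsilon\kappa}(\Phi)-m(\Phi)
\]
describes how the price responds to the size of the order.

For large $\varepsilon$, the first-order behavior of the price is found in \cite{BDHN}. Less is known for small $\varepsilon$. The premium is $O(\varepsilon)$ if some optimal frictionless hedge has bounded holdings \cite[Proposition~4.5]{BDHN}. This is verified there for sums of single-asset, single-period payoffs that satisfy a semiconcavity condition of Beiglb\"ock, Lim and Ob{\l}\'oj \cite{BLO19}. The condition fails for the forward-start call whenever the earlier marginal is atomless, so it does not cover the lognormal example of that paper. In the other direction, \cite[Example~4.7]{BDHN} exhibits a premium of order at least $\sqrt\varepsilon$. The sequel \cite{BDHN2} constructs optimal couplings at a fixed level of impact. Expansions of superhedging costs in a given diffusion model are due to Possama\"i, Soner and Touzi \cite{PST12}.

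The rate depends on how far a calibrated law with small drift can be from the calibrated martingales. For one period on the line, approximation results of this kind are closely tied to the stability of MOT \cite{BP22,BJMP22,Wiesel23}, and martingale rearrangements of couplings are studied in \cite{JM22,Wiesel23}. Guo and Ob{\l}\'oj \cite[Theorem~2.5]{GO19} bound the effect of relaxing the martingale constraint for one asset, one period and payoffs with a bounded second derivative. Mattesini and Wiesel \cite{MW26} remove a small drift in any dimension when some martingale coupling has a density bounded above and below, and obtain H\"older exponents up to $1/2$. These rates are upper bounds under assumptions on the payoff or on the marginals.

In this paper, we give matching upper and lower bounds for arbitrary integrable marginals in convex order. Consider two consecutive maturities, with laws $\mu$ and $\nu$, and a finite grid $\Gc$ of strikes. Interpolate the earlier call curve linearly between the strikes. Call a cell of the grid \emph{blocked} if it is unbounded, or if the interpolation rises above the later call curve somewhere in it, thereby creating a calendar arbitrage. Let $n_\Gc(x)$ count the strikes up to $x$, and set
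\begin{equation}\label{eq:E-intro}
 \Ec(\eta)=\inf_{\Gc}\Bigl\{\int_{\text{blocked cells}}\dist(x,\Gc)\,\mu(dx)
 +\eta\bigl(1+\Var_\mu(n_\Gc)\bigr)\Bigr\}.
\end{equation}
Write $\Ec_i^a$ for this function when $(\mu,\nu)=(\mu_i^a,\mu_{i+1}^a)$. Theorem~\ref{thm:main}, our main result, states that
\[
 \varepsilon+\sup_{\Phi\in\Lc}R_{\varepsilon\kappa}(\Phi)\ \asymp\ \sum_{i<N}\sum_{a}\Ec_i^a(\varepsilon),
 \qquad \varepsilon>0,
\]
with constants that depend only on $N$, $d$ and $\kappa$. The class $\Lc$ consists of all claims with Lipschitz constant one, however they depend on the paths of the $d$ assets, and of the forward-start calls whose strike is rounded to a finite list. These calls give the lower bound.

Our second result replaces the rounded calls by fixed contracts. Under finite second moments, the premium of any Lipschitz claim is at most a multiple of
\[
 \log^2(1/\varepsilon)\Bigl(\varepsilon+\max_{i,a}R_{\varepsilon\kappa}\bigl((X_{i+1}^a-X_i^a)^+\bigr)\Bigr),
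 \qquad 0<\varepsilon\le1/2
\]
(Theorem~\ref{thm:atm}). Thus the at-the-money forward-start calls, whose frictionless bound was found by Hobson and Neuberger \cite{HN12}, determine the worst exponent in the whole market.

Finally, we evaluate \eqref{eq:E-intro}. The supremum over $\Lc$ is $O(\varepsilon)$ exactly when each pair of consecutive marginals encloses, in convex order, a monotone image of a square-integrable law on $\Z$ (Theorem~\ref{thm:linear}). For lognormal marginals with forward variance $\tau\le1$, and for $\eta\le1$, the value $\Ec(\eta)$ has order $\min\{\eta/\tau,\eta^{1/3}\}$. A single point of contact between the call curves can produce any exponent between $1/3$ and $1$, and the example of \cite{BDHN} has exact order $\varepsilon^{1/3}$.

The proofs use three earlier ideas. Sweeping mass along chords and tangents of potential functions goes back to Chacon and Walsh \cite{CW76}. The role of a convex part of the static hedge is familiar from \cite{BLO19,BNT17}, and we extract it by the decomposition of approximately convex functions due to P\'ales \cite{Pales03}. The first term in \eqref{eq:E-intro} is the usual quantization error \cite{GL00}, restricted to the blocked cells.

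\textbf{Organization of the paper.} Section~\ref{sec:main} recalls the model and states the two-sided bounds. Section~\ref{sec:distance} states the estimates on martingale laws from which they follow. Section~\ref{sec:rates} treats the linear regime and the examples. All proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $\Pc_p$ for the laws with finite $p$th moment, $\Wc_1$ for the Wasserstein distance of order one, and $\sd$ for the standard deviation. The call curve of $\mu\in\Pc_1(\R)$ is $C_\mu(k):=\int(x-k)^+\mu(dx)$. The convex order $\mu\cv\nu$ holds exactly when the means agree and $C_\mu\le C_\nu$. By Strassen's theorem \cite{Strassen65}, the set $\Pi(\mu,\nu)$ of couplings then contains a martingale coupling. For a bounded interval $I$, $|I|$ is its length and $\lambda I$ is the concentric open interval of length $\lambda|I|$. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants.

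\section{Model and liquidity premium}\label{sec:main}

\subsection{The market}

Fix $N,d\ge1$. Let $X=(X_i^a)$ be the canonical process on $\Omega=(\R^d)^{N+1}$, with natural filtration $(\Fc_i)$. Throughout the paper, the marginals $\bmu=(\mu_i^a)$ belong to $\Pc_1(\R)$ and satisfy
\[
 \mu_0^a\cv\mu_1^a\cv\cdots\cv\mu_N^a,\qquad 1\le a\le d.
\]
This is the no-arbitrage condition of \cite[Proposition~2.7]{BDHN}. Let $\Pi(\bmu)$ be the set of laws on $\Omega$ with these marginals. The impact coefficients $\kappa_i^a>0$ have minimum $\underline\kappa$ and maximum $\bar\kappa$. A \emph{claim} is an upper semicontinuous function of at most linear growth.

The price $P_\kappa(\Phi)$ of a claim is the infimum of $\sum_{i,a}\int\varphi_i^a\,d\mu_i^a$ over continuous $\varphi_i^a$ of linear growth and adapted holdings $H$, with $H_{-1}=H_N=0$, such that
\[
 \sum_{i,a}\varphi_i^a(X_i^a)+\sum_{i<N}H_i\cdot(X_{i+1}-X_i)
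 -\sum_{i,a}\frac{\kappa_i^a}2(H_i^a-H_{i-1}^a)^2\ge\Phi\quad\text{on }\Omega.
\]
We use the following results of \cite[Theorem~2.2 and Propositions~3.1, 4.1 and~6.1]{BDHN}. Write $b_i:=\E_\Q[X_{i+1}-X_i\mid\Fc_i]$ for the drift under $\Q$. Then
\begin{equation}\label{eq:duality}
 P_\kappa(\Phi)=\sup_{\Q\in\Pi(\bmu)}\bigl\{\E_\Q[\Phi]-I_\kappa(\Q)\bigr\},
\end{equation}
where the penalty takes values in $[0,\infty]$ and satisfies
\begin{equation}\label{eq:penalty}
 \frac1{8\bar\kappa}\sum_{i<N}\E_\Q|b_i|^2\le I_\kappa(\Q)\le\frac{N^2}{2\underline\kappa}\sum_{i<N}\E_\Q|b_i|^2.
\end{equation}
For $N=d=1$, it equals $\E_\Q[b_0^2]/(2\kappa_0+2\kappa_1)$. We study $R_\kappa(\Phi):=P_\kappa(\Phi)-m(\Phi)\ge0$.

We call $\Phi$ a \emph{Lipschitz claim} with constants $L_i^a$ if
\begin{equation}\label{eq:lip}
 |\Phi(x)-\Phi(y)|\le\sum_{i=1}^N\sum_{a=1}^dL_i^a|x_i^a-y_i^a|\qquad\text{whenever }x_0=y_0.
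\end{equation}
A \emph{strike rule} is a nondecreasing, left-continuous function $K:\R\to\R$ with finitely many values. The \emph{rounded} and the \emph{at-the-money} forward-start calls are the claims
\[
 \Phi_K(x,y):=(y-K(x))^+,\qquad A(x,y):=(y-x)^+.
\]

\subsection{Strike grids}

Fix $\mu\cv\nu$ in $\Pc_1(\R)$, and let $D:=C_\nu-C_\mu\ge0$ be the price of the calendar spread. A bounded open interval $J$ is \emph{free} if the chord of $C_\mu$ over $J$ is at most $C_\nu$ on $J$. All other open intervals are \emph{blocked}. By convexity, a subinterval of a free interval is free. The \emph{loss} of an open interval $J\ne\R$ is
\[
 e(J):=\begin{cases}0,&J\text{ free},\\ \int_J\dist(x,\partial J)\,\mu(dx),&J\text{ blocked}.\end{cases}
\]
A \emph{grid} is a nonempty finite set $\Gc\subset\R$. Its \emph{cells} are the components of $\R\setminus\Gc$, and $e(\Gc)$ is the sum of their losses. Let $n_\Gc(x):=\#\{k\in\Gc:k\le x\}$, and let $\sigma_\mu(\Gc)$ be the standard deviation of $n_\Gc$ under $\mu$. In this notation, \eqref{eq:E-intro} reads
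\begin{equation}\label{eq:E}
 \Ec(\eta):=\inf_\Gc\bigl\{e(\Gc)+\eta\bigl(1+\sigma_\mu(\Gc)^2\bigr)\bigr\},\qquad\eta\ge0.
\end{equation}
The function $\Ec$ is concave and nondecreasing, tends to zero with $\eta$, and satisfies
\begin{equation}\label{eq:scale}
 \Ec(\eta)\ge\eta,\qquad \Ec(c\eta)\le\max\{1,c\}\,\Ec(\eta),\quad c>0.
\end{equation}
Indices $i,a$ attached to any of these objects refer to the pair $(\mu_i^a,\mu_{i+1}^a)$.

\subsection{Two-sided bounds}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[\textup{(i)}] Let $\Phi$ be a Lipschitz claim, and set $\Lambda_i^a:=\sum_{j>i}L_j^a$. Then
\[
 R_\kappa(\Phi)\le23\sum_{i<N}\sum_a\Lambda_i^a\,\Ec_i^a\bigl(92\,\bar\kappa\,\Lambda_i^a\bigr).
\]
\item[\textup{(ii)}] Let $\eta:=\underline\kappa/N^2$. For every $i<N$ and every $a$,
\[
 2^{-18}\,\Ec_i^a(\eta)-\eta\le\sup_KR_\kappa\bigl(\Phi_K(X_i^a,X_{i+1}^a)\bigr)\le23\,\Ec_i^a(184\,\bar\kappa),
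\]
where $K$ ranges over the strike rules.
\item[\textup{(iii)}] Let $\Lc$ consist of the Lipschitz claims with all $L_i^a=1$ and the claims $\Phi_K(X_i^a,X_{i+1}^a)$. There are constants $0<c\le C<\infty$, depending only on $N$, $d$ and $\kappa$, such that
\[
 c\sum_{i<N}\sum_a\Ec_i^a(\varepsilon)\le\varepsilon+\sup_{\Phi\in\Lc}R_{\varepsilon\kappa}(\Phi)
 \le C\sum_{i<N}\sum_a\Ec_i^a(\varepsilon),\qquad\varepsilon>0.
\]
\end{enumerate}
\end{theorem}

The theorem needs no densities, no irreducibility and no optimal frictionless hedge. The strike rules that give the lower bound depend on the marginals and on the impact. The next result removes this dependence at the cost of a logarithm.

\begin{theorem}\label{thm:atm}
Suppose that $\mu_i^a$ has finite standard deviation $s_i^a$ for all $i<N$ and all $a$. Set $A_i^a:=(X_{i+1}^a-X_i^a)^+$ and $\eta:=\underline\kappa/N^2$. With a universal constant $C$,
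\[
 \Ec_i^a(\eta)\le C\log^2(2+s_i^a/\eta)\,\bigl(\eta+R_\kappa(A_i^a)\bigr).
\]
Consequently, for every Lipschitz claim $\Phi$ there is $C'<\infty$ such that
\[
 R_{\varepsilon\kappa}(\Phi)\le C'\log^2(1/\varepsilon)\Bigl(\varepsilon+\max_{i,a}R_{\varepsilon\kappa}(A_i^a)\Bigr),
 \qquad0<\varepsilon\le\tfrac12.
\]
\end{theorem}

\begin{remark}[Scope]
The lower bounds concern the worst claim. A particular claim may converge faster, and a vanilla payoff has no premium at all. For $N=1$, the rounded calls satisfy \eqref{eq:lip}, so $\Lc$ is exactly the class of claims with Lipschitz constant one. For $N\ge2$, they may jump in a fixing $X_i^a$ with $i\ge1$. The lower bound that we prove for Lipschitz claims alone is then that of Theorem~\ref{thm:atm}, and we do not know whether its logarithm is necessary. Since the buyer's price is $-P_\kappa(-\Phi)$, part~(i) of Theorem~\ref{thm:main} also bounds the buyer's discount for continuous Lipschitz claims. The numerical constants are not optimized.
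\end{remark}

\section{Distance to the martingale laws}\label{sec:distance}

\subsection{Removing the drift}

Keep the reference pair $\mu\cv\nu$, and let $\mu'\cv\nu'$ be another pair in $\Pc_1(\R)$. The change in the calendar spread is $w:=(C_{\nu'}-C_{\mu'})-D$. Set
\begin{equation}\label{eq:rho}
 \Gamma(w):=\inf_\Gc\Bigl\{e(\Gc)+\sum_{k\in\Gc}w(k)^+\Bigr\},\qquad
 \rho(\mu',\nu'):=\Wc_1(\mu,\mu')+\Wc_1(\nu,\nu')+\Gamma(w).
\end{equation}
The loss $e$ is always computed for the reference pair.

\begin{theorem}\label{thm:repair}
Let $\Q\in\Pc_1(\Omega)$ satisfy $X_0^a\sim\mu_0^a$ for every $a$, and set
\[
 \theta_i^a:=\E_\Q|b_i^a|+22\,\rho_i^a\bigl(\Law(X_i^a+b_i^a),\Law(X_{i+1}^a)\bigr).
\]
On an extension of $(\Omega,\Q)$ there is a process $M$ with law in $\Mc(\bmu)$ such that $M_0=X_0$ and
\[
 \E|M_j^a-X_j^a|\le\sum_{i<j}\theta_i^a\qquad\text{for all }j,a.
\]
If $\Q\in\Pi(\bmu)$ and $b_i^a\in L^2(\Q)$, then for every grid $\Gc$,
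\begin{equation}\label{eq:theta}
 \theta_i^a\le23\bigl[e_i^a(\Gc)+\bigl(1+\sigma_{\mu_i^a}(\Gc)\bigr)\|b_i^a\|_{L^2(\Q)}\bigr].
\end{equation}
\end{theorem}

The proof works with hedges. We dominate a Lipschitz payoff by a mixture of forward-start calls, which calendar spreads cover. In a free cell, all strikes except the first and the last can then be dropped at no cost. In a blocked cell, dropping them costs at most the loss of the cell.

\subsection{Lower bounds from forward-start calls}

For a claim $\Phi$ on $\R^2$, let $m_\nu(\Phi)$ be its largest expectation over the martingale couplings of $\mu$ and $\nu$. Its one-period premium is
\[
 r_\eta(\Phi):=\sup_{\gamma\in\Pi(\mu,\nu)}\Bigl\{\E_\gamma[\Phi(X,Y)]-\frac1{2\eta}\E_\gamma\bigl[\E_\gamma[Y-X\mid X]^2\bigr]\Bigr\}-m_\nu(\Phi).
\]
This is $R_\kappa(\Phi)$ for $N=d=1$ and $\kappa_0=\kappa_1=\eta/2$.

For the at-the-money call we use a smaller loss, which counts only the blocked intervals lying well inside a cell:
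\[
 \hat e(J):=\sup\sum_I|I|\,\mu(I).
\]
The supremum is over finite, possibly empty, families of disjoint bounded blocked intervals $I$ with $5I\subseteq J$. Note that $\hat e\le e$. Define $\hat e(\Gc)$, $\hat\Ec$ and $\hat\Gamma$ as before, with $\hat e$ in place of $e$.

\begin{proposition}\label{prop:increase}
Let $\mu\cv\nu\cv\nu'$ and $w=C_{\nu'}-C_\nu$. Then
\begin{align}
 \Gamma(w)&\le8\sup_K\bigl[m_{\nu'}(\Phi_K)-m_\nu(\Phi_K)\bigr]+9\,\Wc_1(\nu,\nu'),\label{eq:inc-K}\\
 \hat\Gamma(w)&\le15\bigl[m_{\nu'}(A)-m_\nu(A)\bigr].\label{eq:inc-A}
\end{align}
\end{proposition}

Thus $\rho$ cannot be improved in Theorem~\ref{thm:repair}, even for an individual perturbation $\nu'\ge_{\rm c}\nu$. Indeed, the supremum of $m_{\nu'}(\Phi)-m_\nu(\Phi)$ over claims that are $1$-Lipschitz in $y$ is at least $\Wc_1(\nu,\nu')$, and therefore lies between $\rho(\mu,\nu')/18$ and $22\,\rho(\mu,\nu')$. Choosing $\nu'$ according to the impact gives the following bounds.

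\begin{proposition}\label{prop:lower}
For all $\mu\cv\nu$ in $\Pc_1(\R)$ and all $\eta>0$,
\[
 \Ec(\eta)\le2^{18}\Bigl(\eta+\sup_Kr_\eta(\Phi_K)\Bigr),\qquad
 \hat\Ec(\eta)\le2^{18}\bigl(\eta+r_\eta(A)\bigr).
\]
\end{proposition}

\section{Convergence rates}\label{sec:rates}

\subsection{The linear regime}

\begin{theorem}\label{thm:linear}
The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\sup_{\Phi\in\Lc}R_{\varepsilon\kappa}(\Phi)=O(\varepsilon)$ as $\varepsilon\downarrow0$.
\item[\textup{(ii)}] For every $i<N$ and every $a$, there are a square-integrable, integer-valued random variable $\xi_i^a$ and a nondecreasing real function $y_i^a$ on its support such that
\[
 \mu_i^a\cv\Law\bigl(y_i^a(\xi_i^a)\bigr)\cv\mu_{i+1}^a.
\]
\end{enumerate}
In this case, every Lipschitz claim satisfies
\[
 R_{\varepsilon\kappa}(\Phi)\le2116\,\varepsilon\bar\kappa\sum_{i<N}\sum_a(\Lambda_i^a)^2\bigl[1+(2+\sd\xi_i^a)^2\bigr],\qquad\varepsilon>0.
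\]
\end{theorem}

\subsection{Examples}

\begin{proposition}[Lognormal marginals]\label{prop:lognormal}
Let $\mu$ and $\nu$ be lognormal with mean one and log-variances $v>0$ and $v+\tau$. For $0\le\tau\le1$ and $0<\eta\le1$,
\[
 \Ec(\eta)\asymp\eta+r_\eta(A)\asymp\min\{\eta/\tau,\ \eta^{1/3}\},
\]
with constants that depend only on $v$.
\end{proposition}

For a short-dated forward-start call, the premium per claim therefore changes from a linear to a cube-root function of the order size when $\eta$ is of order $\tau^{3/2}$. Increasing $\nu$ in convex order can only decrease $\Ec$, and $\Ec(\eta)=\eta$ when $\mu$ is a point mass. Hence every Lipschitz claim has premium $O(\varepsilon)$ when each asset has lognormal marginals with strictly increasing variances, whether or not the initial spot is known.

\begin{proposition}[Touching call curves]\label{prop:contact}
Let $\mu\cv\nu$, with $\mu$ compactly supported, and suppose that $D>0$ on the convex hull of the support of $\mu$, except at $0$. Suppose that, in a neighborhood of $0$, $\mu$ has a density bounded above and away from zero, and $D(k)\asymp|k|^{2\alpha}$ for some $\alpha\ge1$. Then, as $\eta\downarrow0$,
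\[
 \Ec(\eta)\asymp r_\eta(A)\asymp\eta^{\frac{\alpha+1}{3\alpha-1}}\quad\text{if }\alpha>1,
 \qquad \Ec(\eta)\asymp\eta\log^2(1/\eta)\quad\text{if }\alpha=1.
\]
\end{proposition}

Such pairs exist for every $\alpha\ge1$. Take $\mu$ uniform on $[-1,1]$ and a compactly supported $C^2$ function $F$ that equals $|k|^{2\alpha}$ near $0$, is positive on $[-1,1]\setminus\{0\}$, and is convex on $(-\infty,-1]$ and on $[1,\infty)$. Then $\nu=\mu+cF''(k)\,dk$ is a probability measure with $D=cF$ for small $c>0$. The exponents in the proposition fill the interval $(1/3,1)$.

\begin{example}[A two-asset spread]\label{ex:spread}
In \cite[Example~4.7]{BDHN}, $N=1$, $d=2$, all marginals are uniform on $[0,1]$, all $\kappa_i^a$ equal one, and $\Phi=|X_1^1-X_1^2|-|X_0^1-X_0^2|$. The lower bound given there is $3\sqrt\varepsilon/16$. The true order is $R_{\varepsilon\kappa}(\Phi)\asymp\varepsilon^{1/3}$ as $\varepsilon\downarrow0$.
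\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

For $J=(p,q)$ bounded, let
\[
 G_J(x,z):=\frac{(x\wedge z-p)(q-x\vee z)}{q-p}\quad\text{for }x,z\in J,\qquad G_J:=0\text{ otherwise},
\]
and $f_J(z):=\int G_J(x,z)\,\mu(dx)$. If $k=\lambda p+(1-\lambda)q\in J$, then
\begin{equation}\label{eq:green}
 \lambda(y-p)^++(1-\lambda)(y-q)^+=(y-k)^++G_J(y,k),\qquad y\in\R.
\end{equation}
Integrating against $\mu$ shows that $C_\mu+f_J$ is the chord of $C_\mu$ on $J$. So $f_J$ is concave on $J$, and $J$ is free if and only if $f_J\le D$. To \emph{sweep} $X\sim\mu$ out of $J$ is to move it, when it lies in $J$, to an endpoint of $J$ chosen with conditional mean $X$. This adds $f_J$ to the call curve. With $z_J$ the midpoint of $J$, we have
\begin{equation}\label{eq:green-dist}
 G_J(x,z)\le\dist(x,\partial J)=2G_J(x,z_J),\qquad x\in J.
\end{equation}

For $k\in[-\infty,\infty]$, put $c_k(x,y):=\int_x^y\one_{\{s>k\}}\,ds$, which is $(y-k)^+-(x-k)^+$ for finite $k$. Differences of call curves with equal means vanish at $\pm\infty$, and we give them the value zero there. If $Z=\E[Y\mid\Sc]$ for a $\sigma$-field $\Sc$, Jensen's inequality gives
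\begin{equation}\label{eq:jensen}
 \E[c_k(Z,Y)\mid\Sc]\ge0,\qquad \E[c_k(Z,Y)]=\bigl(C_{\Law Y}-C_{\Law Z}\bigr)(k).
\end{equation}
Let $\chi$ be a primitive of a bounded nondecreasing function $g$, and let $k(t):=\inf\{y:g(y)>t\}$. Then $k(t)$ is finite only for $t$ in a bounded set, and $\one_{\{g(s)>t\}}=\one_{\{s>k(t)\}}$ for $s\ne k(t)$. By Fubini's theorem, for $\zeta\cv\zeta'$,
\begin{equation}\label{eq:layer}
 \int\chi\,d(\zeta'-\zeta)=\int_\R(C_{\zeta'}-C_\zeta)(k(t))\,dt.
\end{equation}

The function $w$ in \eqref{eq:rho} is continuous and vanishes at $\pm\infty$. Since $\Wc_1$ is the $L^1$ distance between distribution functions, the total variation of $w$ is at most
\[
 \delta:=\Wc_1(\mu,\mu')+\Wc_1(\nu,\nu').
\]
Finally, for independent $X,X'\sim\mu$,
\begin{equation}\label{eq:var}
 \sigma_\mu(\Gc)^2=\tfrac12\,\E|n_\Gc(X)-n_\Gc(X')|^2.
\end{equation}
In particular, deleting points from a grid does not increase $\sigma_\mu$.

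\subsection{Proofs for Section~\ref{sec:distance}}

\subsubsection{Reducing the number of strikes}

In the next two lemmas, $\Sc$ is a sub-$\sigma$-field of a probability space, $X\sim\mu$ is $\Sc$-measurable, $Y\sim\nu'$ is integrable, and $Z:=\E[Y\mid\Sc]$ has law $\mu'$. We write $\rho=\rho(\mu',\nu')$.

\begin{lemma}\label{lem:thin}
Let $K$ be $\Sc$-measurable with values in a finite set $\mathcal K\subset[-\infty,\infty]$. Then
\[
 \E[c_K(X,Y)]\le\sum_{k\in\mathcal K}D(k)+\E|Z-X|+2\rho.
\]
\end{lemma}

\begin{proof}
Fix a grid $\Gc$. The level sets of $n_\Gc$ are the cells, each with its left endpoint. In each level set, keep the smallest and the largest element of $\mathcal K$ and discard the others. Keep the infinite elements of $\mathcal K$ as well.

A discarded strike $k$ lies in an interval $I_k=(p,q)$ that is contained in a cell and whose endpoints are kept. By \eqref{eq:green},
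\[
 c_k(x,y)\le\lambda c_p(x,y)+(1-\lambda)c_q(x,y)+G_{I_k}(x,k).
\]
Hence there are $\Sc$-measurable weights $\lambda_k\ge0$ with sum one such that
\[
 c_K(X,Y)\le\sum_{k\text{ kept}}\lambda_kc_k(X,Y)+\sum_{k\text{ discarded}}\one_{\{K=k\}}G_{I_k}(X,k).
\]
If a discarded $k$ lies in a free cell, then $I_k$ is free, and its term has expectation at most $f_{I_k}(k)\le D(k)$. The discarded strikes in blocked cells contribute at most $e(\Gc)$ in total, by \eqref{eq:green-dist} and because the events $\{K=k\}$ are disjoint.

For a kept strike, use $c_k(X,Y)\le|Z-X|+c_k(Z,Y)$. By \eqref{eq:jensen} and $\lambda_k\le1$, the first sum has expectation at most
\[
 \E|Z-X|+\sum_{k\text{ kept}}\bigl(D(k)+w(k)\bigr).
\]
On a level set, $w$ is bounded by its value at the left endpoint, possibly $-\infty$, plus its variation on that set. Each level set contains at most two kept strikes, so
\[
 \sum_{k\text{ kept}}w(k)\le2\sum_{k\in\Gc}w(k)^++2\delta.
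\]
Add the estimates and take the infimum over $\Gc$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\phi_\omega(y)$ be $\Sc$-measurable in $\omega$ and $1$-Lipschitz in $y$, with $\phi(0)$ integrable. Let $h$ be bounded and $\Sc$-measurable, and let $\psi:\R\to\R$ be $\nu$-integrable. Suppose that
\begin{equation}\label{eq:hedge}
 \phi_\omega(y)+h(\omega)\bigl(y-X(\omega)\bigr)\le\psi(y)\qquad\text{for all }\omega\text{ and }y.
\end{equation}
Then
\[
 \E[\phi(Y)]\le\int\psi\,d\nu+\E|Z-X|+22\rho.
\]
\end{lemma}

\begin{proof}
We may replace $\psi$ by the supremum over $\omega$ of the left side of \eqref{eq:hedge}. This function is finite and Lipschitz.

\emph{Step 1.} We split $\psi$ into a convex and a Lipschitz part, as in \cite{Pales03}. For each $\omega$, the difference quotients of the left side of \eqref{eq:hedge} lie in an interval of length $2$. So, for $y_1<y_2<y_3$, its slope over $[y_1,y_2]$ is at most $2$ plus its slope over $[y_2,y_3]$. This inequality bounds the value at $y_2$ by a fixed convex combination of the values at $y_1$ and $y_3$ plus a constant, and therefore passes to the supremum $\psi$. Using it twice gives $\psi'(y)\le\psi'(y')+4$ at points of differentiability $y<y'$. Set
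\[
 g(y):=\sup\{\psi'(s):s\le y,\ \psi\text{ is differentiable at }s\}-2.
\]
Then $g$ is bounded and nondecreasing, and $|\psi'-g|\le2$ almost everywhere. Thus $\psi=\chi+u$, where $\chi$ is a primitive of $g$ and $u$ is $2$-Lipschitz.

\emph{Step 2.} We show that
\begin{equation}\label{eq:key-weak}
 \E[\phi(Y)]\le\int\psi\,d\nu+9\,\E|Z-X|+2\,\Wc_1(\nu,\nu')+12\rho.
\end{equation}
The function $\phi_\omega-u$ is $3$-Lipschitz and lies below the convex function $\chi(y)-h(y-X)$. Hence it lies below
\[
 F_\omega(y):=\inf_{s\in\R}\bigl\{\chi(s)-h(\omega)(s-X(\omega))+3|y-s|\bigr\}.
\]
In particular $F_\omega$ is finite, and $F_\omega(X)\le\chi(X)$. The derivative of this Lipschitz envelope is $g-h$ truncated to $[-3,3]$, that is, $-3+\int_{h-3}^{h+3}\one_{\{g>t\}}\,dt$. Therefore
\[
 \phi(Y)\le u(Y)+\chi(X)-3(Y-X)+\int_{h-3}^{h+3}c_{k(t)}(X,Y)\,dt.
\]
For $r\in[0,6)$, let $T_r$ be the point of $r+6\Z$ in $[h-3,h+3)$, and let $K_r:=k(T_r)$. The last integral equals $\int_0^6c_{K_r}(X,Y)\,dr$. Each $K_r$ is $\Sc$-measurable and takes values in the finite set $k(r+6\Z)$. By Lemma~\ref{lem:thin} and \eqref{eq:layer}, the expectation of the integral is at most
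\[
 \int_0^6\sum_{j\in\Z}D(k(r+6j))\,dr+6\,\E|Z-X|+12\rho
 =\int\chi\,d(\nu-\mu)+6\,\E|Z-X|+12\rho.
\]
Moreover, $\E[u(Y)]\le\int u\,d\nu+2\Wc_1(\nu,\nu')$ and $|\E[Y-X]|\le\E|Z-X|$. This proves \eqref{eq:key-weak}.

\emph{Step 3.} We reduce the coefficient of $\E|Z-X|$ to one, so that errors add up over successive dates. Let $V_\omega$ be the concave envelope of $\phi_\omega-\psi$. By \eqref{eq:hedge}, it is finite and $V_\omega(X)\le0$. It is Lipschitz uniformly in $\omega$. It is $\Sc$-measurable, being a supremum over two-point averages with rational steps. Also $V(X)\ge\phi(X)-\psi(X)$ is integrable.

We claim that if $f-\tilde f$ is nondecreasing and the concave envelopes $V,\tilde V$ of $f,\tilde f$ are finite, then their right derivatives satisfy $V'\ge\tilde V'$. Otherwise the inequality fails at a point $s$ where both envelopes are differentiable. After subtracting the same linear function from $f$ and $\tilde f$ and adding a constant to $f$, we may assume that $V'(s)<0<\tilde V'(s)$ and $f(s)=\tilde f(s)$. Then $\sup_{y\ge s}f\le V(s)<\sup V=\sup f$, and similarly $\sup_{y\le s}\tilde f<\sup\tilde f$. Since $f\le\tilde f$ to the left of $s$ and $f\ge\tilde f$ to the right, we reach the contradiction
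\[
 \sup_{y\ge s}f<\sup_{y\le s}f\le\sup_{y\le s}\tilde f<\sup_{y\ge s}\tilde f\le\sup_{y\ge s}f.
\]

The function $\phi_\omega(y)-\phi_{\omega'}(y)+2y$ is nondecreasing, so the claim gives $|V_\omega'-V_{\omega'}'|\le2$ for all $\omega,\omega'$. Let $U$ be a primitive of the bounded nonincreasing function $1+\inf_\omega V_\omega'$. Then $U$ is deterministic, and every $V_\omega-U$ is $1$-Lipschitz.

Enlarge the probability space, and the $\sigma$-field $\Sc$, by an independent uniform variable. This does not change $Z$, and it provides an $\Sc$-measurable $\tilde X\sim\mu$ with $\E|Z-\tilde X|=\Wc_1(\mu,\mu')$. Since $\E[U(\tilde X)]=\E[U(X)]$,
\[
 \E[V(\tilde X)]\le\E[V(X)]+\E|\tilde X-X|\le\E|Z-X|+\Wc_1(\mu,\mu').
\]
By concavity of $V_\omega$, inequality \eqref{eq:hedge} holds with $(\phi,h,X)$ replaced by $(\phi-V(\tilde X),-V'(\tilde X),\tilde X)$. Applying \eqref{eq:key-weak} to this triple yields
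\[
 \E[\phi(Y)]\le\int\psi\,d\nu+\E|Z-X|+10\,\Wc_1(\mu,\mu')+2\,\Wc_1(\nu,\nu')+12\rho.
\]
The last three terms sum to at most $22\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Consider first a single step. Let $S$ be an integrable random vector, let $X\sim\mu$ be one of its coordinates, and let $Y$ be integrable. Put $\Sc=\sigma(S)$ and $B:=\E|Z-X|+22\rho$. Let $\Pi$ be the set of laws of triples $(S,Y,Y^*)$ that extend the law of $(S,Y)$ and satisfy $Y^*\sim\nu$. It is convex and weakly compact. For $\pi\in\Pi$ and bounded continuous $h$, set
\[
 T(\pi,h):=\E_\pi\bigl[|Y-Y^*|-h(S)(Y^*-X)\bigr].
\]
This is affine in each variable. It is continuous in $h$ for the uniform norm, and in $\pi$ because the marginals are fixed and integrable.

Fix $h$. By Kantorovich duality \cite[Theorem~5.10]{Villani09}, $\min_\pi T(\pi,h)$ is the supremum of $\E[\varphi(S,Y)]-\int\psi\,d\nu$ over continuous $\varphi,\psi$ of linear growth such that
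\[
 \varphi(s,y)\le\phi_s(y):=\inf_{y^*}\bigl\{|y-y^*|-h(s)(y^*-x)+\psi(y^*)\bigr\}.
\]
Here $x$ is the relevant coordinate of $s$. The function $\phi$ is Borel, has linear growth and is $1$-Lipschitz in $y$. Taking $y^*=y$ shows that it satisfies \eqref{eq:hedge}. Lemma~\ref{lem:key} therefore gives $\min_\pi T(\pi,h)\le B$. By the minimax theorem \cite{Sion58}, a single $\pi$ satisfies $T(\pi,h)\le B$ for every $h$. Under this law,
\[
 \E[Y^*\mid S]=X,\qquad\E|Y-Y^*|\le B.
\]

Now set $M_0=X_0$. Suppose that $M_0,\ldots,M_i$ have the required marginals and are Borel functions of $X_0,\ldots,X_i$ and of uniform variables independent of the path $X$. Let $S=(X_0,\ldots,X_i,M_0,\ldots,M_i)$, so that $\E[X_{i+1}\mid S]=X_i+b_i$. For each $a$, apply the single step to the coordinate $M_i^a$ and to $Y=X_{i+1}^a$. Realize $M_{i+1}^a=Y^*$ as a Borel function of $(S,X_{i+1}^a)$ and a new uniform variable. Then $M_{i+1}^a\sim\mu_{i+1}^a$, $\E[M_{i+1}\mid S]=M_i$, and
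\[
 \E|M_{i+1}^a-X_{i+1}^a|\le\E|M_i^a-X_i^a|+\theta_i^a.
\]
Induction proves the first assertion.

For \eqref{eq:theta}, drop the indices. We have $\nu'=\nu$, $\mu'=\Law(X+b)$ and $\E[b]=0$. By convexity of the call payoff,
\[
 w(k)=C_\mu(k)-C_{\mu'}(k)\le-\E[b\,\one_{\{X\ge k\}}].
\]
Let $\Gc^+$ consist of the points of $\Gc$ at which $w>0$. The Cauchy--Schwarz inequality and \eqref{eq:var} give
\[
 \sum_{k\in\Gc}w(k)^+\le-\E[b\,n_{\Gc^+}(X)]\le\sigma_\mu(\Gc)\|b\|_{L^2}.
\]
Together with $\Wc_1(\mu,\mu')\le\E|b|\le\|b\|_{L^2}$, this proves \eqref{eq:theta}.
\end{proof}

\subsubsection{Price increases of forward-start calls}

Both increments in Proposition~\ref{prop:increase} are nonnegative, since the payoffs are convex in $y$ and a martingale ending in $\nu$ can be continued to $\nu'$.

\begin{proof}[Proof of \eqref{eq:inc-K}]
Write $D'=D+w$ and $\delta=\Wc_1(\nu,\nu')$, and fix $B,\tau>0$. Set $k_0=-B$. Given $k_j<B$, let $l_j$ be the largest $q\in[k_j,B]$ for which $(k_j,q)$ is empty or free for the pair $(\mu,\nu')$. The maximum exists by continuity of the chords. Put $k_{j+1}=l_j+\tau$, and stop at the first $n$ with $k_n\ge B$. Let
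\[
 J_j:=(k_j,k_{j+1}),\qquad W_j:=\sup_{J_j}w,\qquad0\le j<n.
\]
For $j\le n-2$, the interval $J_j$ is blocked for $(\mu,\nu')$.

\emph{Step 1.} We build a grid for $(\mu,\nu)$. If $I=(k_j,l_j)$ is nonempty, then $f_I\le D+W_j$ on $I$. By concavity, $I^*:=\{f_I>W_j\}$ is an interval, possibly empty. On it, $f_{I^*}=f_I-W_j\le D$, so it is free for $(\mu,\nu)$. Each of the at most two components $I'$ of $I\setminus\overline{I^*}$ satisfies
\[
 e(I')\le2f_{I'}(z_{I'})\le2f_I(z_{I'})\le2W_j
\]
by \eqref{eq:green-dist}. Take the grid formed by all $k_j$, all $l_j$ and the endpoints of all the intervals $I^*$. Each $j<n$ contributes at most four points, at which $w\le W_j$. The cells $(l_j,k_{j+1})$ have total loss at most $\tau$, and $w(k_n)\le\delta$. Hence
\[
 \Gamma(w)\le8\sum_{j<n}W_j+\delta+\tau+\int(|x|-B)^+\mu(dx).
\]
Since $w$ has total variation at most $\delta$ and vanishes at $+\infty$, any choice of points $z_j\in J_j$ satisfies $\sum_{j<n}W_j\le\sum_{j\le n-2}w(z_j)+\delta$. It remains to find such points and a strike rule $K$ with
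\begin{equation}\label{eq:goal}
 m_{\nu'}(\Phi_K)-m_\nu(\Phi_K)\ge\sum_{j\le n-2}w(z_j).
\end{equation}
Letting $\tau\downarrow0$ and $B\to\infty$ then proves \eqref{eq:inc-K}. We may assume $n\ge2$, and from now on $j\le n-2$.

\emph{Step 2.} Let $z_j\in J_j$ maximize $f_{J_j}-D'$, and let $s_j>0$ be the maximum. Sweep $X\sim\mu$ out of each interval $\{f_{J_j}>s_j\}$, and call the result $Z$. Its call curve is
\[
 C_\mu+\sum_j(f_{J_j}-s_j)^+\le C_{\nu'},
\]
with equality at every $z_j$. Extend $(X,Z)$ to a martingale $(X,Z,Y)$ with $Y\sim\nu'$. By \eqref{eq:jensen}, $\E[c_{z_j}(Z,Y)\mid X,Z]=0$. If $X\notin J_j$, then $X$ and $Z$ lie on the same side of $z_j$, so $\E[c_{z_j}(X,Z)\mid X]=0$. It follows that
\[
 \E\bigl[c_{z_j}(X,Y)\one_{\{X\in J_j\}}\bigr]=\E[c_{z_j}(X,Y)]=D'(z_j).
\]
Let $K=z_j$ on $(k_j,k_{j+1}]$, and extend $K$ by its first and last values to a strike rule. By \eqref{eq:jensen}, $\E[c_{K(X)}(X,Y)]\ge\sum_jD'(z_j)$. Under any martingale coupling of $\mu$ and $\nu$, the same expectation is at most $\sum_jD(z_j)$, again by \eqref{eq:jensen}. Since $\Phi_K(x,y)-c_{K(x)}(x,y)$ depends only on $x$, this proves \eqref{eq:goal}.
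\end{proof}

\begin{proof}[Proof of \eqref{eq:inc-A}]
Let $\Delta:=m_{\nu'}(A)-m_\nu(A)$ and $\tau>0$. By the duality of \cite{BHP13}, there are continuous $\varphi,\psi$ of linear growth and a bounded continuous $h$ such that
\[
 s(x,y):=\varphi(x)+\psi(y)+h(x)(y-x)-(y-x)^+\ge0,\qquad
 \int\varphi\,d\mu+\int\psi\,d\nu'\le m_{\nu'}(A)+\tau.
\]
Replacing $\psi$ by the smallest function for which $s\ge0$, we may assume that it is convex and Lipschitz. Let $(X,Y)$ be a martingale attaining $m_\nu(A)$. Then
\begin{equation}\label{eq:slack}
 \E[s(X,Y)]+\int\psi\,d(\nu'-\nu)\le\Delta+\tau,
\end{equation}
and both terms on the left are nonnegative.

Define $k(t)$ from the right derivative $\psi'$. By \eqref{eq:layer} and averaging, some $r\in[0,1/5)$ satisfies
\[
 \sum_{j\in\Z}w\bigl(k(r+j/5)\bigr)\le5\int\psi\,d(\nu'-\nu).
\]
Let $\Gc$ consist of the finite values $k(r+j/5)$ and one point at which $w\le\tau$. On each cell of $\Gc$, the oscillation of $\psi'$ is at most $1/5$.

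Let $I$ be blocked, with $5I$ contained in a cell. We claim that
\begin{equation}\label{eq:local}
 \E\bigl[s(X,Y)\one_{\{X\in I\}}\bigr]\ge|I|\,\mu(I)/15.
\end{equation}
After translating prices and changing their unit, we may take $I=(-1,1)$. Choose $z\in I$ with $D(z)<f_I(z)$. The function $(y-z)^++G_{3I}(y,z)$ is convex by \eqref{eq:green}. Moreover, $G_{3I}\le3/2$, and $G_{3I}(x,z)-G_I(x,z)=1+xz/3\ge2/3$ for $x\in I$. By \eqref{eq:jensen} and Jensen's inequality,
\begin{align*}
 f_I(z)>D(z)&\ge\E\bigl[c_z(X,Y)\one_{\{X\in I\}}\bigr]
 \ge\E\bigl[(G_{3I}(X,z)-G_{3I}(Y,z))\one_{\{X\in I\}}\bigr]\\
 &\ge f_I(z)+\tfrac23\mu(I)-\tfrac32\PP(X\in I,\ Y\in3I).
\end{align*}
Thus $\PP(X\in I,\ Y\in3I)\ge\frac49\mu(I)$. The chord of $s(x,\cdot)$ over $5I$ is nonnegative. So, for $x\in I$ and $y\in3I$,
\[
 s(x,y)\ge G_{5I}(x,y)-\int G_{5I}(y,t)\,\psi''(dt)\ge\frac45-\frac52\cdot\frac15=\frac3{10}.
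\]
Multiplying the two estimates gives \eqref{eq:local}. Summing over disjoint intervals, we get $\hat e(\Gc)\le15\,\E[s(X,Y)]$. By \eqref{eq:slack}, $\hat\Gamma(w)\le15(\Delta+\tau)+\tau$. Let $\tau\downarrow0$.
\end{proof}

\subsubsection{Choosing the perturbation}

Let $\ell$ be either $e$ or $\hat e$, and write $\Ec_\ell$ and $\Gamma_\ell$ for the corresponding values. We use two properties, both immediate from the definitions. The loss $\ell$ vanishes on free intervals, and
\begin{equation}\label{eq:super}
 \sum_{J'}\ell(J')\le\ell(J)\quad\text{for finitely many disjoint open intervals }J'\subseteq J.
\end{equation}

\begin{lemma}\label{lem:prune}
Every grid $\Gc$ contains a grid $\Gc'$ with $\ell(\Gc')=\ell(\Gc)$ and $\sigma_\mu(\Gc')\le\sigma_\nu(\Gc)+2$.
\end{lemma}

\begin{proof}
As long as the interval between the two neighbors of some grid point is free, delete that point. This does not change the loss. We arrive at $\Gc'=\{k_1<\cdots<k_n\}$, where every $(k_j,k_{j+2})$ is blocked.

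Let $-p$ be the slope of the chord of $C_\mu$ over $(k_j,k_{j+2})$. The difference between $C_\nu$ and this chord is convex, nonnegative at the endpoints and negative somewhere between them. Comparing one-sided derivatives at the endpoints gives
\[
 \mu([k_{j+2},\infty))\le p\le\mu([k_j,\infty)),\qquad
 \nu([k_{j+2},\infty))\le p\le\nu([k_j,\infty)).
\]
Hence $\mu(n_{\Gc'}\ge j+2)\le\nu(n_{\Gc'}\ge j)$, and the same holds with $\mu$ and $\nu$ interchanged. For integers $j\le0$ or $j>n-2$, both inequalities are trivial. In their monotone coupling, the two laws of $n_{\Gc'}$ therefore differ by at most $2$. Thus $\sigma_\mu(\Gc')\le\sigma_\nu(\Gc')+2\le\sigma_\nu(\Gc)+2$.
\end{proof}

\begin{lemma}\label{lem:separate}
For every $\eta>0$, there are $v\ge0$ and $g\in L^2(\nu)$ with mean zero such that
\[
 \Ec_\ell(\eta)\le8v+14\eta,\qquad\eta\|g\|_{L^2(\nu)}^2\le v,\qquad\int_{[k,\infty)}g\,d\nu\ge0\quad\text{for all }k,
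\]
and
\begin{equation}\label{eq:separate}
 \ell(\Gc)+2\eta\int g\,n_\Gc\,d\nu\ge v\qquad\text{for every grid }\Gc.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C\subset[0,\infty)\times L^2(\nu)$ be the convex hull of the pairs $(\ell(\Gc),\,n_\Gc-\int n_\Gc\,d\nu)$. The function $(\lambda,g)\mapsto\lambda+\eta\|g\|^2$ is convex and continuous, and has bounded sublevel sets on $\overline{\mathcal C}$. It attains its minimum $v$ at some $(\lambda,g)\in\overline{\mathcal C}$. The first-order condition reads
\[
 \ell(\Gc)+2\eta\int g\,n_\Gc\,d\nu\ge\lambda+2\eta\|g\|^2\ge v.
\]
As a limit of centered nondecreasing functions, $g$ is centered and has nonnegative integrals over the sets $[k,\infty)$.

It remains to compare $v$ with $\Ec_\ell(\eta)$. An element $(\lambda_0,g_0)\in\mathcal C$ comes from a random grid $\Gc$ with finitely many values: $\lambda_0=\E[\ell(\Gc)]$, and $g_0$ is the centered version of $\bar n(x):=\E[n_\Gc(x)]$. Let $\Gc^*$ be the set of jumps of $\lfloor2\bar n\rfloor$. It is a grid, since the step function $\bar n$ increases from $0$ to at least $1$.

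In each cell of $\Gc^*$, the expected number of points of $\Gc$ is at most $1/2$. So that cell is contained in a cell of $\Gc$ with probability at least $1/2$. By \eqref{eq:super}, $\ell(\Gc^*)\le2\lambda_0$. The increments of $n_{\Gc^*}$ are bounded by those of $\lfloor2\bar n\rfloor$, so \eqref{eq:var} gives $\sigma_\nu(\Gc^*)\le2\|g_0\|+\frac12$. By Lemma~\ref{lem:prune},
\[
 \Ec_\ell(\eta)\le2\lambda_0+\eta\bigl(1+(2\|g_0\|+\tfrac52)^2\bigr)\le8\bigl(\lambda_0+\eta\|g_0\|^2\bigr)+14\eta.
\]
Take the infimum over $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathcal A$ be the family of rounded calls if $\ell=e$, and $\mathcal A=\{A\}$ if $\ell=\hat e$. Take $v$ and $g$ from Lemma~\ref{lem:separate}, put $t=1/64$, and let $\nu'$ be the image of $\nu$ under $T(y):=y+2t\eta g(y)$. The means agree, and convexity of the call payoff gives
\[
 w(k):=C_{\nu'}(k)-C_\nu(k)\ge2t\eta\int_{[k,\infty)}g\,d\nu\ge0.
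\]
Thus $\nu\cv\nu'$, and \eqref{eq:separate} implies $\Gamma_\ell(w)\ge tv$. Set $\beta:=2t\sqrt{\eta v}$, so that $\Wc_1(\nu,\nu')\le\|T-\mathrm{id}\|_{L^2(\nu)}\le\beta$. In both cases, Proposition~\ref{prop:increase} yields
\[
 \sup_{\Phi\in\mathcal A}\bigl[m_{\nu'}(\Phi)-m_\nu(\Phi)\bigr]\ge\frac{tv}{16}-\beta.
\]
Given a martingale $(X,Y')$ with marginals $\mu$ and $\nu'$, extend the space by a variable $Y\sim\nu$ with $T(Y)=Y'$. The coupling $(X,Y)$ has drift $\E[Y-Y'\mid X]$, whose $L^2$ norm is at most $\beta$. Also $\E[\Phi(X,Y)]\ge\E[\Phi(X,Y')]-\beta$ for $\Phi\in\mathcal A$. Therefore
\[
 \sup_{\Phi\in\mathcal A}r_\eta(\Phi)\ge\frac{tv}{16}-2\beta-\frac{\beta^2}{2\eta}
 =t\Bigl(\frac v{32}-4\sqrt{\eta v}\Bigr)\ge\frac v{4096}-4\eta,
\]
where we used $4\sqrt{\eta v}\le v/64+256\eta$. Combine this with $\Ec_\ell(\eta)\le8v+14\eta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

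\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For each $(i,a)$, choose a grid, with loss $e_i^a$ and standard deviation $\sigma_i^a$. Let $\Q\in\Pi(\bmu)$ have finite penalty, and put $\beta_i^a=\|b_i^a\|_{L^2(\Q)}$. The martingale of Theorem~\ref{thm:repair} satisfies $\E[\Phi(M)]\le m(\Phi)$. By \eqref{eq:lip}, \eqref{eq:theta} and \eqref{eq:penalty},
\begin{align*}
 \E_\Q[\Phi]-I_\kappa(\Q)-m(\Phi)
 &\le\sum_{i,a}\Bigl(23\Lambda_i^a\bigl[e_i^a+(1+\sigma_i^a)\beta_i^a\bigr]-\frac{(\beta_i^a)^2}{8\bar\kappa}\Bigr)\\
 &\le23\sum_{i,a}\Lambda_i^a\bigl[e_i^a+46\bar\kappa\Lambda_i^a(1+\sigma_i^a)^2\bigr].
\end{align*}
Use $(1+\sigma)^2\le2(1+\sigma^2)$, take the supremum over $\Q$ in \eqref{eq:duality}, and minimize over the grids.

(ii) Let $\Phi$ depend only on $(X_i^a,X_{i+1}^a)$. Any coupling $\gamma$ of $\mu_i^a$ and $\mu_{i+1}^a$ extends to a law in $\Pi(\bmu)$ under which the assets are independent Markov chains and all other transitions are martingale kernels. Its only drift is that of $\gamma$. Conversely, for $\Q\in\Pi(\bmu)$, the drift of the pair $(X_i^a,X_{i+1}^a)$ is $\E_\Q[b_i^a\mid X_i^a]$, whose $L^2$ norm is at most that of $b_i^a$. It follows that $m(\Phi)$ is the one-period value and, by \eqref{eq:penalty}, that
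\begin{equation}\label{eq:sandwich}
 r_{\underline\kappa/N^2}(\Phi)\le R_\kappa(\Phi)\le r_{4\bar\kappa}(\Phi).
\end{equation}
Proposition~\ref{prop:lower} gives the lower bound. For the upper bound, part~(i) with $N=d=1$ shows that
\begin{equation}\label{eq:one-upper}
 r_\eta(\Phi)\le23\,\Ec(46\eta),\qquad\eta>0,
\end{equation}
for every claim that is $1$-Lipschitz in $y$.

(iii) Apply (i) and (ii) to $\varepsilon\kappa$, and use \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atm}]
By \eqref{eq:sandwich} and Proposition~\ref{prop:lower}, the first assertion follows from
\begin{equation}\label{eq:log}
 \Ec(\eta)\le C\log^2(2+s/\eta)\,\hat\Ec(\eta),
\end{equation}
where $s$ is the standard deviation of $\mu$. To prove this, translate so that $\mu$ is centered, and put $B=\eta+s^2/\eta$. Then $\int(|x|-B)^+\mu(dx)\le s^2/B\le\eta$. Let $n\ge0$ be the least integer with $B(2/3)^n\le\eta$.

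Given a grid $\Gc$, form $(\Gc\cap[-B,B])\cup\{-B,B\}$. In each of its bounded cells $J$, insert the points at distance $(2/3)^j|J|/2$ from either endpoint, for $0\le j\le n$. Call the resulting grid $\Gc'$. The two outermost pieces of $J$ have length at most $\eta$. Every other piece $I$ satisfies $5I\subseteq J$ and $e(I)\le|I|\mu(I)$. Hence
\[
 e(\Gc')\le\hat e(\Gc)+2\eta.
\]
Each level set of $n_\Gc$ contains at most $2n+3$ points of $\Gc'$, so
\[
 |n_{\Gc'}(x)-n_{\Gc'}(x')|\le(2n+3)\bigl(|n_\Gc(x)-n_\Gc(x')|+1\bigr).
\]
By \eqref{eq:var}, $\sigma_\mu(\Gc')^2\le(2n+3)^2(2\sigma_\mu(\Gc)^2+1)$. Since $2n+3$ is at most a universal multiple of $\log(2+s/\eta)$, this proves \eqref{eq:log}. The second assertion follows from the first, applied to $\varepsilon\kappa$, together with Theorem~\ref{thm:main}(i) and \eqref{eq:scale}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

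\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Theorem~\ref{thm:main}(iii), condition (i) holds exactly when $\Ec_i^a(\eta)=O(\eta)$ for all $i,a$. We fix one pair and drop the indices.

Suppose that $\mu\cv\zeta\cv\nu$ with $\zeta=\Law(y(\xi))$ as in (ii). For large $n$, let $\Gc_n$ consist of the points $y(j)$ with $j$ in the support of $\xi$ and $|j|\le n$. Its bounded cells carry no $\zeta$-mass, so $C_\zeta$ is affine on them and they are free for $(\mu,\zeta)$. The loss of $\Gc_n$ for this pair is therefore
\[
 \int\dist(x,\operatorname{conv}\Gc_n)\,\mu(dx)\le\int\dist(x,\operatorname{conv}\Gc_n)\,\zeta(dx)\longrightarrow0.
\]
The map $j\mapsto n_{\Gc_n}(y(j))$ is $1$-Lipschitz, so $\sigma_\zeta(\Gc_n)\le\sd\xi$. Apply Lemma~\ref{lem:prune} to the pair $(\mu,\zeta)$. Since an interval that is free for $(\mu,\zeta)$ is free for $(\mu,\nu)$, we obtain
\[
 \Ec(\eta)\le\eta\bigl[1+(2+\sd\xi)^2\bigr].
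\]
This gives (i) and, by Theorem~\ref{thm:main}(i), the explicit bound.

Conversely, if $\Ec(\eta)=O(\eta)$, there are grids $\Gc_n$ with $e(\Gc_n)\to0$ and $\sup_n\sigma_\mu(\Gc_n)<\infty$. Sweep $X\sim\mu$ out of the free cells of $\Gc_n$, and call the result $Z_n$. Then $\mu\cv\Law(Z_n)\cv\nu$. Let $Y_n$ be a nearest point of $\Gc_n$ to $Z_n$, so that $\E|Y_n-Z_n|=e(\Gc_n)$. Since $|n_{\Gc_n}(Y_n)-n_{\Gc_n}(X)|\le1$, the integer-valued variables
\[
 \xi_n:=n_{\Gc_n}(Y_n)-\lfloor\E[n_{\Gc_n}(X)]\rfloor
\]
are bounded in $L^2$. Moreover, $Y_n$ is an increasing function of $\xi_n$.

The $Z_n$ are uniformly integrable, being dominated by $\nu$ in convex order. Along a subsequence, $(\xi_n,Y_n)$ converges in law to a pair $(\xi,Y)$ with $\xi\in L^2$ and $\mu\cv\Law(Y)\cv\nu$. If $\PP(\xi=j)>0$, the conditional laws of $Y_n$ given $\xi_n=j$ converge to that of $Y$ given $\xi=j$. They are point masses, so the limit is a point mass at some $y(j)$. The function $y$ is nondecreasing as a limit of increasing functions, and $Y=y(\xi)$.
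\end{proof}

By Proposition~\ref{prop:lower}, \eqref{eq:one-upper} and \eqref{eq:scale},
\begin{equation}\label{eq:A-sandwich}
 2^{-18}\,\hat\Ec(\eta)\le\eta+r_\eta(A)\le1059\,\Ec(\eta).
\end{equation}
Since $\hat\Ec\le\Ec$, the power rates in the examples follow from an upper bound for $\Ec$ and a matching lower bound for $\hat\Ec$.

\begin{lemma}\label{lem:examples}
Let $U$ be an open interval of length $r$, and let $c_0>0$. Suppose that $\mu(dx)\ge c_0\,dx$ on $U$, and that both components of $\R\setminus U$ have $\mu$-mass at least $c_0$. If $n\ge1$ is an integer and $D\le c_0r^2/(250n^2)$ on $U$, then
\[
 \hat\Ec(\eta)\ge\min\Bigl\{\frac{c_0^2\eta n^2}4,\ \frac{c_0r^2}{50n}\Bigr\}.
\]
\end{lemma}

\begin{proof}
If a grid has at least $n/2$ points in $U$, then $\sigma_\mu(\Gc)^2\ge c_0^2n^2/4$ by \eqref{eq:var}. Otherwise, divide $U$ into $n$ equal open intervals. At least $n/2$ of them contain no grid point. The middle fifth $I$ of each is blocked, because $f_I(z_I)\ge c_0|I|^2/8=c_0r^2/(200n^2)$. Hence $\hat e(\Gc)\ge(n/2)\,c_0\,(r/5n)^2$.
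\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lognormal}]
Constants in this proof depend only on $v$. For $0<h\le1$, consider the grids $\{\exp(hj):|j|\le n\}$ as $n\to\infty$. They satisfy $\sigma_\mu\le\sqrt v/h+1$, and the losses of their unbounded cells tend to zero. A bounded cell containing $x$ has length at most $2hx$. Thus $\Ec(\eta)\le2h+C\eta/h^2$, and $h=\eta^{1/3}$ gives $\Ec(\eta)\le C\eta^{1/3}$.

Let $\tau>0$, and let $W$ be lognormal with mean one and log-variance $\tau$. Then $D(z)=\int\E[c_z(x,xW)]\,\mu(dx)$, and the integrand is nonnegative and $1$-Lipschitz in $z$. The Black--Scholes formula gives $\E[(W-1)^+]\ge\sqrt\tau/3$ for $\tau\le1$. Take $h=\sqrt\tau/8$. For $x,z$ in the same bounded cell $J$,
\[
 \E[c_z(x,xW)]\ge x\sqrt\tau/3-2hx\ge hx/2\ge|J|/4\ge G_J(x,z).
\]
So all bounded cells are free, and $\Ec(\eta)\le C\eta/\tau$.

For the lower bound, take $U=(1,2)$. The derivative of the call price with respect to the log-variance is bounded for strikes in $U$ and log-variances in $[v,v+1]$. Hence $D\le C\tau$ on $U$, and Lemma~\ref{lem:examples} applies whenever $1\le n\le c_1/\sqrt\tau$, for some $c_1>0$. Choose $n=\lfloor\min\{\eta^{-1/3},c_1/\sqrt\tau\}\rfloor$. If $n\ge1$, then $\eta n^2\le1/n$, and
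\[
 \hat\Ec(\eta)\ge c\,\eta n^2\ge c'\min\{\eta^{1/3},\eta/\tau\}.
\]
If $n=0$, then $\tau>c_1^2$, and $\hat\Ec(\eta)\ge\eta$ suffices. Conclude by \eqref{eq:A-sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
Let $r>0$ be small. On $[-r,r]$, use a spacing of order $r^\alpha$. This takes $O(r^{1-\alpha})$ points and has loss $O(r^{\alpha+1})$. Near zero, $f_J\le C|J|^2$. So, on each shell $2^jr\le|k|\le2^{j+1}r$ inside a fixed neighborhood of zero, a spacing of at most $c(2^jr)^\alpha$ makes all cells free, using $O((2^jr)^{1-\alpha})$ points. On the rest of the convex hull of the support of $\mu$, the function $D$ is bounded away from zero and $f_J\le|J|/4$. A fixed number of points, including the endpoints of this hull, leaves no further loss. The total number of points bounds $\sigma_\mu$. It is $O(r^{1-\alpha})$ if $\alpha>1$ and $O(\log(1/r))$ if $\alpha=1$. Taking $r=\eta^{1/(3\alpha-1)}$ proves both upper bounds.

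For $\alpha>1$, apply Lemma~\ref{lem:examples} with the same $r$, with $U=(0,r)$, and with $n=\lfloor cr^{1-\alpha}\rfloor$ for a small constant $c$. Both terms in the minimum have order $\eta^{(\alpha+1)/(3\alpha-1)}$. This dominates $\eta$, so \eqref{eq:A-sandwich} gives the assertion for both $\Ec$ and $r_\eta(A)$.

For $\alpha=1$, consider intervals $J=(x,\lambda x)$ near zero, with $x>0$ and $\lambda>2$. We have $f_J(2x)\ge c(\lambda-2)x^2$ and $D(2x)\le Cx^2$. For a large fixed $\lambda$, these intervals are therefore blocked, and $e(J)\ge cx^2$. There are at least $c\log(1/\eta)$ disjoint intervals of this form with $x\ge\eta^{1/4}$, in a fixed neighborhood of zero that has positive $\mu$-mass on both sides. If a grid meets all of them, then $\sigma_\mu(\Gc)\ge c\log(1/\eta)$ by \eqref{eq:var}. Otherwise, $e(\Gc)\ge c\sqrt\eta$ by \eqref{eq:super}. In either case the objective in \eqref{eq:E} is at least $c\eta\log^2(1/\eta)$.
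\end{proof}

\begin{proof}[Proof of Example~\ref{ex:spread}]
Let $\mu=\nu$ be uniform on $[0,1]$. An equally spaced grid with about $\varepsilon^{-1/3}$ points gives $\Ec(\varepsilon)\le C\varepsilon^{1/3}$ for $\varepsilon\le1$. Theorem~\ref{thm:main}(i) yields the upper bound.

Every calibrated martingale is constant, so $m(\Phi)=m_\nu(A)=0$. Given a coupling $(U,Y)$ of $\mu$ and $\nu$, take $X_0=(U,U)$ and $X_1=(Y,U)$, as in \cite{BDHN}. The payoff is $|Y-U|\ge A(U,Y)$, and the only drift is $\E[Y-U\mid U]$. By \eqref{eq:penalty}, $R_{\varepsilon\kappa}(\Phi)\ge r_\varepsilon(A)$. Since $D=0$, Lemma~\ref{lem:examples} applies on $(1/3,2/3)$ with $n=\lfloor\varepsilon^{-1/3}\rfloor$ and gives $\hat\Ec(\varepsilon)\ge c\varepsilon^{1/3}$. The lower bound follows from \eqref{eq:A-sandwich}.
\end{proof}

\end{document}
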